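# WHEN DOES A FAMILY OF JOINT DISTRIBUTIONS DETERMINE A ROBUST MULTISTAGE PROGRAM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the joint distribution of the data in a multistage program is known only to belong to a family, the value of the worst-case recursion can depend on how the conditional distributions are chosen on null sets. This paper resolves the ambiguity, without a dominating measure, for every weakly continuous family on Polish spaces whose parameter space is σ-compact. One Borel system of conditional distributions gives the least possible value for all finite-horizon programs with compact metric decision spaces and nonnegative lower-semicontinuous cost. That value is the supremum of the unambiguous values of finite sets of mixtures, and a Borel policy achieves it. Over every Polish parameter space that is not σ-compact, some continuous family violates the conclusion. The same dichotomy decides whether Bayes sufficiency of a continuous statistic implies sufficiency.

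**1. A formulation of the problem.** Decisions are taken at stages $0,\dots,K$, where $1\le K<\infty$. The stage $k$ decision lies in a nonempty compact metric space $U_k$. For $k\ge1$ it is preceded by an observation $X_k$ in a Polish space $S_k$. Put
$$U^k=U_0\times\dots\times U_k,\qquad \Omega_k=S_1\times\dots\times S_k,\qquad X^k=(X_1,\dots,X_k).$$
Let $\Omega_0$ be a point, $\Omega=\Omega_K$ and $X=X^K$. The Borel probability measures on a space $S$, with the weak topology, form $\mathcal P(S)$. For $P\in\mathcal P(\Omega)$, let $P_k$ be the distribution of $X^k$, and let $P(\cdot\mid x)$, $x\in\Omega_k$, be a Borel regular conditional distribution (r.c.d.) of $X_{k+1}$.

The distribution of $X$ is one of the measures $P^\theta$, $\theta\in\Theta$. Throughout, $\Theta$ is a nonempty separable metric space and $\theta\mapsto P^\theta$ is continuous. This map is called the *family*. Any nonempty set of distributions is a family indexed by itself.

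A *cost* is a Borel function $c:U^K\times\Omega\to[0,\infty]$ that is lower-semicontinuous (l.s.c.) in the decisions. It is an *l.s.c. cost* if it is l.s.c. in all variables jointly. Olsen's programs with fixed linear recourse [15] have l.s.c. costs when the stage costs are nonnegative and jointly l.s.c., the right-hand sides are continuous, and $\{w\ge0:A_{kk}w=0\}=\{0\}$ for each diagonal constraint block. One adds a point at infinity to each decision space and charges $+\infty$ for infeasibility.

A *system* $\Gamma$ consists of sets $\Gamma_k(x)\subset\mathcal P(S_{k+1})$, for $x\in\Omega_k$ and $k<K$, such that each $\Gamma_k$ has an analytic graph. It is a *version* of the family if, for every $\theta$ and $k$,
$$P^\theta(\cdot\mid x)\in\Gamma_k(x)\quad\text{for }P^\theta_k\text{-a.e. }x .$$
A system and a cost generate the recursion $q_K=c$,
$$p_k(u;x)=\inf_{d\in U_k}q_k(u,d;x),\qquad q_k(u;x)=\sup_{\mu\in\Gamma_k(x)}\int p_{k+1}(u;x,y)\,\mu(dy).\tag{1}$$
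Here $u\in U^{k-1}$ in the first formula, $u\in U^k$ in the second, and $\sup\emptyset=0$.¹ The integrals exist by Proposition A.5. Write $\operatorname{val}(\Gamma,c)=p_0$.

For a single distribution, Olsen [15, Thm. 2.1] proved that all choices of r.c.d. lead to the same value. His Example 2.3 shows what can go wrong when the exceptional null set is allowed to move with the decision. For a family the null set can move with $\theta$, and regularity of the conditional distributions is no longer a protection.

Earlier work meets this difficulty by restricting the family or by changing the data. Epstein and Schneider [9] use finite information trees, and Delbaen [7] uses a dominating measure. Pichler and Shapiro [16, §3] point out that the supremum of conditional expectations over a family has no evident meaning, and they define it relative to a reference measure. Cohen [6] replaces domination by a Hahn property, which already fails for the point masses together with Lebesgue measure. Bouchard and Nutz [5] and Nutz and van Handel [14] take the conditional sets as given. Bartl [1, Remark 2.8] constructs a version of any analytic set of distributions, but warns that it may have little to do with that set.

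The present paper assumes no domination, convexity, Hahn property, or stability under pasting. Section 2 defines a value that involves no choice on null sets and is a lower bound for every version. Theorem 2.4 says that, if $\Theta$ is σ-compact, a single version attains this bound for all l.s.c. costs. This covers every weakly compact ambiguity set and every weakly continuous model with parameter space $\mathbb R^n$. Section 3 contains the proof. Section 4 shows that the assumptions on the parameter space, the cost, and the decision spaces are all needed. Section 5 gives two consequences in statistics.

> ¹ The convention is harmless. Working backward, delete from $\Gamma_k(x)$ every $\mu$ that charges $\{y:\Gamma_{k+1}(x,y)=\emptyset\}$. By Proposition A.1 a version remains a version. Its values do not increase, and they no longer depend on the convention.

**2. Uniqueness of the optimal value.** In the examples, the decision spaces are points unless otherwise stated.

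*Example 2.1.* Let $K=2$, $\Theta=[0,1]$, $0<\varepsilon<1$ and $c=x_2$. Under $P^\theta$, let $X_1$ be uniform on $[0,1]$, and let $X_2$ be an independent Bernoulli variable with mean $\varepsilon\theta$. Put $\Gamma_k(x)=\{P^\theta(\cdot\mid x):\theta\in\Theta\}$. The obvious r.c.d.'s give the value $\varepsilon$. Now change $P^\theta(\cdot\mid x)$ to $\delta_1$ at the single point $x=\theta$. Each kernel is still an r.c.d., but the value becomes $1$.

Finitely many distributions cannot behave in this way. Let $M$ be the set of *mixtures* $P^\pi=\int P^\theta\,\pi(d\theta)$, $\pi\in\mathcal P(\Theta)$. For a nonempty finite set $\Phi\subset M$, choose Borel densities and put
$$R=\sum_{P\in\Phi}P,\qquad A^P_k=\Big\{\frac{dP_k}{dR_k}>0\Big\},\qquad \Gamma^\Phi_k(x)=\{P(\cdot\mid x):P\in\Phi,\ x\in A^P_k\}.$$
Write $q^\Phi_k$, $p^\Phi_k$ and $\operatorname{val}(\Phi,c)$ for the results of (1) with this system.

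A distribution $Q$ is a *pasting* of $\Phi$ if $Q(\cdot\mid x)\in\Gamma_k^\Phi(x)$ for $Q_k$-a.e. $x$ and every $k$. Let $H$ be the set of all pastings of all such $\Phi$. It contains $M$. A *policy* $\bar u$ is a sequence of Borel maps $\bar u_k:\Omega_k\to U_k$, and $c(\bar u;x)$ denotes its cost along $x$.

PROPOSITION 2.2. *Let $\Phi\subset M$ be nonempty and finite, and let $c$ be a cost.*

(a) *Neither $\operatorname{val}(\Phi,c)$ nor the set of pastings depends on the choice of densities and r.c.d.'s. The value increases with $\Phi$, and every pasting satisfies $Q\ll R$.*

(b) *$\operatorname{val}(\Phi,c)\le\operatorname{val}(\Gamma,c)$ for every version $\Gamma$.*

(c) *For every policy $\bar u$, some pasting $Q$ of $\Phi$ satisfies $\operatorname{val}(\Phi,c)\le E_Q\,c(\bar u;X)$.*

*Proof.* Let $\Gamma$ be either a version or any choice of $\Gamma^{\Phi'}$ with $\Phi'\supset\Phi$. To compare values, Proposition A.5 allows us to assume that $c$ is bounded and uniformly Lipschitz in the decisions. For each $u$ and each Borel set $B\subset\Omega_k$, consider the inequality
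$$E_P\big[1_B(X^k)\,\big(p_{k+1}(u;X^{k+1})-q_k(u;X^k)\big)\big]\le0 .$$
In the first case it holds for every $P^\theta$, hence for every mixture. In the second it holds for every $P\in\Phi'$. Using a countable dense set of $u$'s, we obtain for each $P\in\Phi$
$$\int p_{k+1}(u;x,y)\,P(dy\mid x)\le q_k(u;x)\quad\text{for all }u,$$
for $P_k$-a.e. $x$, and therefore for $R_k$-a.e. $x\in A^P_k$.

Suppose that $q^\Phi_{k+1}\le q_{k+1}$ for all decisions, outside an $R_{k+1}$-null Borel set. The $x$-section of that set is $P(\cdot\mid x)$-null for $R_k$-a.e. $x\in A_k^P$. Hence $q^\Phi_k\le q_k$ outside an $R_k$-null set. This induction, which is essentially Olsen's, proves (b) and the claims about values in (a).

Next suppose that $Q_k\ll R_k$. On a Borel subset of $A^P_k$ where $Q(\cdot\mid x)=P(\cdot\mid x)$ we have $Q_k\ll P_k$, so the corresponding part of $Q_{k+1}$ is absolutely continuous with respect to $P_{k+1}$. By induction, every pasting satisfies $Q\ll R$. Since $\Gamma^\Phi_k$ is determined up to an $R_k$-null set, (a) follows. The same induction shows that Borel selections from the sets $\Gamma_k^\Phi(x)$, which are nonempty $R_k$-a.e., always generate a pasting.

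For (c), run (1) with $\Gamma^\Phi$ on the decision-free cost $Z_K=c(\bar u;\cdot)$. The resulting functions $Z_k$ are Borel, and $Z_k\ge q^\Phi_k(\bar u_0,\dots,\bar u_k;\cdot)$ by induction. Selecting the first maximizer at every history gives a pasting with $E_QZ_K=Z_0\ge\operatorname{val}(\Phi,c)$. □

DEFINITION 2.3. Let $v(c)=\sup_\Phi\operatorname{val}(\Phi,c)$, where $\Phi$ ranges over the nonempty finite subsets of $M$.² The program with cost $c$ is *well-defined* if
$$\inf\{\operatorname{val}(\Gamma,c):\Gamma\text{ is a version}\}=v(c).$$

The number $v(c)$ is the part of the worst-case cost that finitely many distributions can certify. A program is well-defined when everything above $v(c)$ can be removed by choosing the conditional distributions well.

> ² Mixtures must be included. Take $c=x_2$, the measures $\frac12\delta_{(\theta,1)}+\frac12\delta_{(2,0)}$ for $\theta\in[0,1]$, and the measure $\mathrm{Leb}_{[0,1]}\otimes\delta_0$. Every finite subfamily has value at most $\frac12$, while every version has value $1$.

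Call $c$ an *$F_\sigma$ cost* if each set $\{c>t\}$ is a countable union of products $O\times C$, with $O\subset U^K$ open and $C\subset\Omega$ closed. Every l.s.c. cost has this property. So does $g(u,b(x))$ when $g\ge0$ is l.s.c. and $b:\Omega\to\mathbb R^n$ is of Baire class one.

THEOREM 2.4. *Assume that $\Theta$ is σ-compact.*

(a) *Every program with an $F_\sigma$ cost $c$ is well-defined. There are a version $\Gamma$, with Borel graphs and convex values, and a policy $\bar u$ such that*
$$\operatorname{val}(\Gamma,c)=v(c)=\sup_{Q\in H}E_Q\,c(\bar u;X).$$
*No version and no policy does better. Moreover, there are Borel functions $Y_k:\Omega_k\to[0,\infty]$, with $Y_0\le v(c)$ and $Y_K\ge c(\bar u;\cdot)$, that form a supermartingale under every $Q\in H$.*

(b) *There are one such version $\Gamma^*$ and finite sets $\Phi_1\subset\Phi_2\subset\dots\subset M$, depending only on the family, such that*
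$$\operatorname{val}(\Gamma^*,c)=v(c)=\lim_n\operatorname{val}(\Phi_n,c)$$
*for all compact metric decision spaces and all l.s.c. costs $c$.*

THEOREM 2.5. *Let $\Theta$ be Polish and not σ-compact, and let $0<\varepsilon<\frac12$. There is a family indexed by $\Theta$, with $K=2$, $S_1$ closed in $\mathbb R$ and $S_2=\{0,1\}$, for which the cost $c=x_2$ satisfies*
$$v(c)\le\varepsilon,\qquad \operatorname{val}(\Gamma,c)\ge1-\varepsilon\quad\text{for every version }\Gamma .$$

Thus a Polish space is σ-compact if and only if every family indexed by it makes every program with l.s.c. cost well-defined.

One might hope to obtain $\Gamma^*$ as a smallest version, or from an essential supremum of conditional expectations. The next example rules out that approach, even for compact $\Theta$.

*Example 2.6.* Let the family consist of $\delta_\theta\otimes\delta_0$, $\theta\in[0,1]$, and the isolated member $\mathrm{Leb}\otimes\delta_1$, on $[0,1]\times\{0,1\}$. Let $c_s$ be the indicator of the point $(s,1)$. It vanishes almost surely under every mixture, so $v(c_s)=0$. By Theorem 2.4(a), some version attains this value.

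However, any given version has $\delta_s\in\Gamma_0$ for all $s$ and $\delta_1\in\Gamma_1(s)$ for Lebesgue-a.e. $s$. Hence $\operatorname{val}(\Gamma,c_s)=1$ for a.e. $s$. Part (b) therefore does not extend to upper-semicontinuous (u.s.c.) costs. Since no nonempty subset of $\Omega_1$ is null for the whole family, there is also no version that is smallest up to such null sets.

**3. Construction of a minimizing version.** The main work concerns finite decision spaces.

PROPOSITION 3.1. *Let $\Theta$ be σ-compact, let every $U_k$ be finite, and let $c:U^K\times\Omega\to[0,1]$ be u.s.c. Then there are Borel functions $V_k:U^k\times\Omega_k\to[0,1]$ such that $V_K\ge c$, $\min V_0\le v(c)$, and*
$$E_P\big[\min_dV_{k+1}(u,d;X^{k+1})\,\big|\,X^k\big]\le V_k(u;X^k)\quad P\text{-a.s.}\tag{2}$$
*for all $P\in M$, $k<K$ and $u\in U^k$.*

The inequalities are first made linear by randomizing the decisions, as in the sequence form of a game [18]. A minimax argument, of the kind used to construct uniformly consistent tests [13], then gives approximate solutions. The difficulty is to pass to a limit under all the $P^\theta$ at once, since even limits in probability cannot be identified by a single Borel function [3]. It is overcome by testing each approximate solution against its predecessors. Averages of the solutions then obey a martingale law of large numbers under every $P^\theta$.

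A *plan* consists of Borel functions $\lambda_k,f_k:U^k\times\Omega_k\to[0,1]$, $0\le k\le K$, such that
$$\sum_d\lambda_0(d)=1,\quad \sum_d\lambda_{k+1}(u,d;x,y)=\lambda_k(u;x),\quad f_K=c\lambda_K,\quad \sum_df_0(d)\le v(c).\tag{3}$$
Its *defects* are
$$\Delta_k(u;x,y)=\sum_df_{k+1}(u,d;x,y)-f_k(u;x),\qquad k<K .$$
A plan is called *continuous* if all its functions except possibly $f_K$ are continuous. The continuous plans form a convex set. Their defects are u.s.c. and uniformly bounded.

LEMMA 3.2. *Let $M'\subset M$ be nonempty, compact and convex, and let $\varepsilon>0$. For $i=1,\dots,m$, let $k_i<K$, let $u^{(i)}\in U^{k_i}$, and let $h_i:\Omega_{k_i}\to[0,1]$ be continuous. Then some continuous plan satisfies*
$$\sum_{i}\sup_{P\in M'}\big(E_P[h_i\,\Delta_{k_i}(u^{(i)})]\big)^+\le\varepsilon .$$

*Proof.* The left side is the maximum of
$$L=\sum_i\int h_i\,\Delta_{k_i}(u^{(i)})\,d\nu_i$$
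over $(\nu_i)$ in the compact convex set $\{tP:0\le t\le1,\ P\in M'\}^m$. The function $L$ is affine in the plan, and affine and u.s.c. in $(\nu_i)$. By Proposition A.3, it suffices to fix $\nu_i=t_iP^{(i)}$ and show that the infimum of $L$ over continuous plans is at most $0$.

Take $\Phi=\{P^{(1)},\dots,P^{(m)}\}$. The functions $q_k^\Phi$ are Borel, with values in $[0,1]$. Let $\sigma_k(\cdot\mid u;x)$ be the point mass at the first minimizer of $q^\Phi_k(u,\cdot\,;x)$, and put
$$\lambda_k(u;x)=\prod_{j\le k}\sigma_j(u_j\mid u_0,\dots,u_{j-1};x_1,\dots,x_j),\qquad f_k=\lambda_kq^\Phi_k .$$
This is a plan, because $\sum_df_0(d)=\operatorname{val}(\Phi,c)$. Its defects are $\lambda_k(p^\Phi_{k+1}-q^\Phi_k)$. Their conditional expectations given $X^k$ are nonpositive under each $P\in\Phi$, so $L\le0$.

Now approximate the $\sigma_k$ with $k\ge1$, and the $f_k$ with $1\le k<K$, in $L^1(R)$ by continuous maps. After composition with the nearest-point projection, these maps take values in the appropriate simplex or in $[0,1]$. Define $\lambda_k$ by the product above and put $f_K=c\lambda_K$. This gives continuous plans along which $L$ converges to its previous value. □

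*Proof of Proposition 3.1.* *Step 1: a sequence of plans.* Write $\Theta$ as an increasing union of nonempty compact sets $\Theta_n$. Let $M_n$ be the set of mixtures over $\Theta_n$. It is compact and convex, being a continuous affine image of $\mathcal P(\Theta_n)$. For each $k<K$, fix a sequence of continuous functions $e_{k,n}:\Omega_k\to[0,1]$ that separates points and repeats each of its terms infinitely often.

We choose continuous plans $(\lambda_{k,n},f_{k,n})_k$, with defects $\Delta_{k,n}$, by induction on $n$. Suppose the plans with index $j<n$ have been chosen. For $k<K$, list the continuous functions
$$e_{k,j},\qquad \lambda_{k,j}(u;\cdot),\qquad f_{k,j}(u;\cdot)\qquad(u\in U^k)$$
as $w_{k,j,1},\dots,w_{k,j,m_k}$. For each array $b=(b_{ji})_{j<n,\,i\le m_k}$ of zeros and ones, put
$$h_{k,b}=\prod_{j<n}\prod_{i\le m_k}\big(b_{ji}w_{k,j,i}+(1-b_{ji})(1-w_{k,j,i})\big).$$
By Lemma 3.2, the $n$th plan can be chosen so that
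$$\sum_{k,u,b}\ \sup_{P\in M_n}\big(E_P[h_{k,b}\,\Delta_{k,n}(u)]\big)^+\le2^{-n}.\tag{4}$$

*Step 2: the functions $V_k$.* Cut the positive integers into consecutive *epochs*, the $r$th having length $r^K$. For $0\le k\le K$, cut the $r$th epoch into $r^k$ intervals of length $r^{K-k}$, called *$k$-blocks*. If $k<K$, each $k$-block in this epoch consists of $r$ consecutive $(k+1)$-blocks. Replacing the index $n$ by a block denotes the average over that block. Limits along blocks are taken in their natural order.

With $J$ running through the $k$-blocks, define
$$V_k(u;x)=\max\Big\{t\in[0,1]:\liminf_J\big(f_{k,J}(u;x)-t\lambda_{k,J}(u;x)\big)\ge0\Big\}.$$
The lower limit is Borel in $x$, continuous and nonincreasing in $t$, and nonnegative at $t=0$. Thus the maximum exists and $V_k$ is Borel.

Since $f_{K,J}=c\lambda_{K,J}$, we have $V_K\ge c$. For $k=0$, take $t=\min V_0$ and add the defining inequalities over $d\in U_0$. By (3), this gives $\min V_0\le v(c)$.

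It remains to prove (2). Fix $k<K$ and $u\in U^k$, suppress them in the notation, and put $W=\min_dV_{k+1}(u,d;\cdot)$. From now on $I$ runs through the $(k+1)$-blocks, while $f$, $\lambda$ and $\Delta$ always refer to stage $k$. Adding the defining inequalities of $V_{k+1}$ over $d$, with $t=W$, gives
$$\liminf_I\,(\Delta_I+f_I-W\lambda_I)\ge0\quad\text{everywhere on }\Omega_{k+1}.\tag{5}$$
In integrated form, (2) passes from the $P^\theta$ to their mixtures. So let $P=P^\theta$, which belongs to $M_n$ for all large $n$.

*Step 3: an auxiliary filtration.* Adjoin independent uniform variables $\zeta_{ni}$ on $[0,1]$, independent of $X$. Put
$$B_{ni}=1\{\zeta_{ni}\le w_{k,n,i}(X^k)\},\qquad \mathcal G_s=\sigma(B_{ni}:n\le s,\ i\le m_k).$$
Each function $e_{k,n}$ is sampled infinitely often. By the strong law, its value at $X^k$ is $\mathcal G_\infty$-measurable up to null sets. These functions separate points, so the same is true of $X^k$ itself, by Proposition A.2(b).

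Given $X$, the probability that $(B_{ji})_{j<n}=b$ is $h_{k,b}(X^k)$. Put $\eta_n=(E[\Delta_n\mid\mathcal G_{n-1}])^+$. Then, for large $n$, (4) gives
$$E\eta_n=\sum_b\big(E[h_{k,b}\Delta_n]\big)^+\le2^{-n}.$$
Hence $\eta_n\to0$ a.s.

Write $E_I=E[\,\cdot\mid\mathcal G_{\min I-1}]$. The tower property gives $E_I\Delta_I\le E_I\eta_I$, and $E_I\eta_I\to0$ a.s. by Proposition A.4(a). Applying that proposition to (5) as well, we get
$$\liminf_IE_I[f_I-W\lambda_I]\ge0\quad\text{a.s.}$$

Let $G=E[W\mid X^k]$, and fix a rational $t\in[0,1]$. The variable $\lambda_I$ is a function of $X^k$, and the $B_{ni}$ are functions of $X^k$ and the independent $\zeta$'s. Therefore
$$E_I[W\lambda_I]=E_I[G\lambda_I]\ge tE_I\lambda_I-E_I1_{\{G<t\}} .$$
Since $G$ is $\mathcal G_\infty$-measurable up to null sets, the last conditional expectation converges a.s. to $1_{\{G<t\}}$. Consequently
$$\liminf_IE_I[f_I-t\lambda_I]\ge0\quad\text{a.s. on }\{G\ge t\}.\tag{6}$$

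*Step 4: removal of the conditioning.* Let $z_n$ stand for $f_n$ or for $\lambda_n$, evaluated at $X^k$, and let $\beta_n$ be the corresponding variable $B_{ni}$. For $n\in I$ we have $E_I\beta_n=E_Iz_n$. Thus, for a $k$-block $J$ in epoch $r$,
$$z_J-\frac1r\sum_{I\subset J}E_Iz_I=(z_J-\beta_J)+\frac1r\sum_{I\subset J}(\beta_I-E_I\beta_I).\tag{7}$$
Given $X$, the first term on the right is an average of at least $r$ independent centered variables bounded by $1$. The second is an average of $r$ martingale differences bounded by $1$, because $\beta_I$ is $\mathcal G_{\max I}$-measurable. By Proposition A.4(b), each term exceeds $\varepsilon$ in absolute value with probability at most $2e^{-r\varepsilon^2/2}$.

Epoch $r$ contains only $r^k$ blocks $J$. By the Borel–Cantelli lemma, (7) tends to $0$ a.s. along the $k$-blocks. Together with (6), this yields
$$\liminf_J(f_J-t\lambda_J)\ge0\quad\text{a.s. on }\{G\ge t\}.$$
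So $V_k\ge t$ a.s. on $\{G\ge t\}$, for every rational $t\in[0,1]$. This is (2). □

*Proof of Theorem 2.4.* Each $U_k$ is a continuous image of $\Xi=\{0,1\}^{\mathbb N}$. Composing with these surjections preserves all values and both classes of costs, and it carries policies to policies. Assume therefore that $U_k=\Xi$ for every $k$.

Call $t1_{O\times C}$ a *box* if $t\ge0$ is rational, $O\subset U^K$ is clopen, and $C\subset\Omega$ is closed. Call a finite maximum of boxes *elementary*. An elementary cost $g$ is bounded, is u.s.c. in $x$, and depends on finitely many digits of the decisions. After scaling, Proposition 3.1 supplies bounded functions $V^g_k$ for it, depending only on those digits.

For a countable set $\mathcal E$ of elementary costs, define
$$\Gamma^{\mathcal E}_k(x)=\Big\{\mu:\int\min_dV^g_{k+1}(u,d;x,y)\,\mu(dy)\le V^g_k(u;x)\ \text{ for all }g\in\mathcal E,\ u\in U^k\Big\}.$$
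There are only countably many distinct conditions. Hence the graph is Borel and the values are convex. By (2), $P(\cdot\mid x)\in\Gamma_k^{\mathcal E}(x)$ for $P_k$-a.e. $x$, for each $P\in M$. In particular, $\Gamma^{\mathcal E}$ is a version. For every finite $\Phi\subset M$ it also follows that $\Gamma^\Phi_k\subset\Gamma_k^{\mathcal E}$ $R_k$-a.e. Thus
$$Q(\cdot\mid x)\in\Gamma_k^{\mathcal E}(x)\quad\text{for }Q_k\text{-a.e. }x,\qquad Q\in H.\tag{8}$$
For $g\in\mathcal E$, backward induction in (1) gives $q_k\le V_k^g$ everywhere. So $\operatorname{val}(\Gamma^{\mathcal E},g)\le v(g)$. If $c^m\in\mathcal E$ and $c^m\uparrow c$, Propositions 2.2(b) and A.5 now give
$$v(c)\le\operatorname{val}(\Gamma^{\mathcal E},c)=\lim_m\operatorname{val}(\Gamma^{\mathcal E},c^m)\le\lim_mv(c^m)\le v(c).\tag{9}$$

(a) An $F_\sigma$ cost is the supremum of countably many boxes. Hence it is the increasing limit of elementary costs $c^m$. By repeating terms and starting from $0$, we may assume that $c^m$ depends only on the first $m$ digits of each decision. Take $\mathcal E=\{c^m\}$ and $\Gamma=\Gamma^{\mathcal E}$. Then (9) gives $\operatorname{val}(\Gamma,c)=v(c)$.

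To construct the policy, write $u'\sim_ju$ if corresponding decisions agree in their first $j$ digits. Put
$$V^{[j]}_k(u;x)=\inf\{V_k^{c^m}(u';x):m\ge j,\ u'\sim_ju\},\qquad V_k=\sup_jV_k^{[j]} .$$
The infimum is over countably many functions of $x$. So $V_k^{[j]}$ is Borel, locally constant in $u$, and increasing in $j$. Moreover, $V^{[j]}_K\ge c^j$ and $\min V_0^{[j]}\le v(c)$. For $\mu\in\Gamma_k(x)$, $m\ge j$ and $u'\sim_j u$,
$$\int\min_dV^{[j]}_{k+1}(u,d;x,y)\,\mu(dy)\le\int\min_dV^{c^m}_{k+1}(u',d;x,y)\,\mu(dy)\le V_k^{c^m}(u';x).$$
Take the infimum over $m$ and $u'$, and let $j\to\infty$. Increasing limits of l.s.c. functions commute with minimization over a compact space. We conclude that $V_k$ is Borel and l.s.c. in $u$, that $V_K\ge c$ and $\min V_0\le v(c)$, and that
$$\int\min_dV_{k+1}(u,d;x,y)\,\mu(dy)\le V_k(u;x)\qquad\text{for all }u\text{ and all }\mu\in\Gamma_k(x).\tag{10}$$

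The function $\min_dV_k=\sup_j\min_dV_k^{[j]}$ is Borel. The minimizing $d$'s therefore form a Borel set with nonempty compact sections. Proposition A.2(a) provides Borel minimizers, and applying them in succession defines a policy $\bar u$.

Put $Y_k=V_k(\bar u_0,\dots,\bar u_k;\cdot)$. By (8) and (10), this is a supermartingale under every $Q\in H$. Hence $E_Qc(\bar u;X)\le Y_0\le v(c)$. Proposition 2.2(b) and (c) give the remaining inequalities.

(b) Fix a countable base of $\Omega$, and write each of its members as a countable union of closed sets. Let $\mathcal E$ consist of all elementary costs built from those closed sets. This set is countable. If $c$ is an l.s.c. cost, the sets $\{c>t\}$ are open, so $c$ is an increasing limit of members $c^m$ of $\mathcal E$. Thus (9) applies to $\Gamma^*=\Gamma^{\mathcal E}$.

For each $g\in\mathcal E$, choose a sequence of finite subsets of $M$ whose values tend to $v(g)$. Let the $\Phi_n$ increase to the countable union of all these sets. By Proposition 2.2(a),
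$$\lim_n\operatorname{val}(\Phi_n,c)\ge\lim_n\operatorname{val}(\Phi_n,c^m)=v(c^m),$$
and $v(c^m)\to v(c)$ by (9). The reverse inequality holds by the definition of $v(c)$. □

**4. Necessity of the assumptions.** The counterexamples adapt the category argument of Blackwell [3], which was also used in [4]. Here $\mathbb N=\{1,2,\dots\}$, and $\xi_n$ denotes the $n$th digit of $\xi\in\Xi$.

LEMMA 4.1. *Let $A\subset\Xi$ be analytic. Suppose that $\mu(A)=1$ for every $\mu\in\mathcal P(\Xi)$ with $\mu\{\xi_n=0\}\to0$. Then for each $\varepsilon>0$ there is $\nu\in\mathcal P(\Xi)$ such that*
$$\nu(A)=1,\qquad \sup_n\nu\{\xi_n=1\}\le\varepsilon,\qquad \nu\{\xi_n=1\}\to0 .$$

*Proof.* First we show that every comeager set carries such a $\nu$. Let the set contain $\bigcap_jG_j$, where the $G_j$ are decreasing, dense and open. Choose consecutive nonempty finite intervals $I_j$ covering $\mathbb N$, and words $s_j\in\{0,1\}^{I_j}$, so that every $\xi$ agreeing with $s_j$ on $I_j$ lies in $G_j$. To find $s_j$, lengthen a word once for each of the finitely many possible prefixes on $I_1\cup\dots\cup I_{j-1}$.

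Divide the indices $j$ into consecutive groups of sizes $m,m+1,\dots$, where $m\ge1/\varepsilon$. Pick one index uniformly at random from each group. Let $\xi$ equal $s_j$ on each chosen $I_j$, and $0$ elsewhere. Then $\xi$ lies in infinitely many $G_j$, hence in all of them. Its distribution has the required properties.

It remains to show that $A$ is comeager. If it is not, the Baire property makes its complement comeager in some cylinder. Apply the construction to the free digits of that cylinder, with $0$ and $1$ interchanged. This gives a measure $\mu$ with $\mu(A)=0$ and $\mu\{\xi_n=0\}\to0$, a contradiction. □

*Proof of Theorem 2.5.* Let $S_1$ be the disjoint union of $\Xi$ and $\mathbb N$, realized as a closed subset of $\mathbb R$. Let $N$ be the set of distributions on $S_1\times\{0,1\}$ satisfying
$$P\{X_2=1\}\le\varepsilon,\qquad P\{X_1\in\mathbb N,\ X_2=1\}=0,$$
$$P\{X_1\in\Xi,\ (X_1)_n\ne X_2\}\le P\{X_1\in\mathbb N,\ X_1\ge n\}\quad\text{for all }n .$$
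All these events are clopen. So $N$ is closed and convex, and it contains its mixtures.

By Proposition A.2(c), a closed subset of $\Theta$ maps continuously onto the Polish space $N$. By A.2(d), the map extends to a continuous map of $\Theta$ onto $N$. This is the family, and $M=N$.

Let $\Phi\subset N$ be finite. On $\{X_1\in\Xi\}$, the digits $(X_1)_n$ converge to $X_2$ in $R$-measure, and elsewhere $X_2=0$ a.e. Hence $X_2=g(X_1)$ $R$-a.e. for some Borel $g$. It follows that $q_1^\Phi=g$ a.e. and
$$\operatorname{val}(\Phi,c)=\max_{P\in\Phi}P\{X_2=1\}\le\varepsilon.$$

Now let $\Gamma$ be a version, and put $A=\{\xi\in\Xi:\delta_1\in\Gamma_1(\xi)\}$. This set is analytic. Every sequence in $[0,1]$ that tends to $0$ is dominated by the tails $\tau[n,\infty)$ of some $\tau\in\mathcal P(\mathbb N)$. Given $\mu$ with $\mu\{\xi_n=0\}\to0$, choose $\tau$ for that sequence. Then
$$\varepsilon\,\mu\otimes\delta_1+(1-\varepsilon)\,\tau\otimes\delta_0\in N,$$
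which forces $\mu(A)=1$.

Take $\nu$ from Lemma 4.1, and choose $\tau'$ with $\tau'[n,\infty)\ge\nu\{\xi_n=1\}/\varepsilon$. Then
$$P=(1-\varepsilon)\,\nu\otimes\delta_0+\varepsilon\,\tau'\otimes\delta_0\in N .$$
Since $P_1\in\Gamma_0$ and $q_1=1$ on $A$, we get $\operatorname{val}(\Gamma,c)\ge P_1(A)=1-\varepsilon$. □

The class of costs in Theorem 2.4(a) cannot be enlarged to include indicators of $G_\delta$ sets, even when $\Theta$ is compact.

*Example 4.2.* Fix $0<\varepsilon<1$. Let $S_1=\Xi\cup\{*\}$, with $*$ isolated. Let $S_2=(\mathbb N\cup\{\infty\})^{\mathbb N}$, and let $\omega=(\infty,\infty,\dots)$. The set $G=\mathbb N^{\mathbb N}$ is a $G_\delta$ in $S_2$. Put $c=1_G(x_2)$. The family consists of the measures
$$\varepsilon\,\mu\otimes\delta_r+(1-\varepsilon)\delta_{(*,\omega)},\quad\text{where }r\in S_2\text{ and }\mu\{\xi_n=0\}\le1/j\text{ whenever }n\ge r_j,$$
together with the measures
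$$\nu\otimes\delta_\omega,\quad\text{where }\nu\{\xi_n=1\}\le\varepsilon\text{ for all }n .$$
Here $\mu,\nu\in\mathcal P(\Xi)$. The parameters $(r,\mu)$ and $\nu$ range over compact sets.

Every mixture satisfies $P\{X_1\in\Xi,\ (X_1)_n=1\}\le\varepsilon$. By dominated convergence, it also satisfies $P\{X_2\in G,\ (X_1)_n=0\}\to0$.

Given a finite $\Phi$, let $R^+$ be the $X_1$-marginal of the restriction of $R$ to $\{X_2\in G\}$, and let $D=\Xi\cap\{dR^+/dR_1>0\}$. Then $q^\Phi_1\le1_D$ a.e. On $D$ we have $R_1\ll R^+$, so the digits converge to $1$ in $R_1$-measure there. Thus $P_1(D)\le\varepsilon$ for each $P\in\Phi$, and $v(c)\le\varepsilon$.

On the other hand, every $\mu$ with $\mu\{\xi_n=0\}\to0$ occurs in the family with some $r\in G$. For any version, the analytic set $\{\xi\in\Xi:q_1(\xi)\ge1\}$ therefore satisfies the hypothesis of Lemma 4.1. The resulting measure $\nu$ shows that $\operatorname{val}(\Gamma,c)=1$.

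The same example shows that compactness of the decision spaces is needed. With $U_2=\mathbb N$, the function $1\{(x_2)_{u_2}<\infty\}$ is jointly l.s.c., and its infimum over $u_2$ is $1_G(x_2)$.

**5. Sufficiency and sequential tests.** A statistic $T$ is *Bayes sufficient* if, under every prior, the parameter and the observation are conditionally independent given $T$. It is *sufficient* if one Borel kernel is an r.c.d. of the observation given $T$ under every $P^\theta$. For dominated families the two notions agree, by the theory of Halmos and Savage [11]. Blackwell and Ramamoorthi [4] showed that they differ in general.

COROLLARY 5.1. *Consider weakly continuous families on a Polish sample space and continuous statistics with values in a Polish space. If $\Theta$ is σ-compact, every Bayes sufficient statistic is sufficient. If $\Theta$ is Polish and not σ-compact, this fails for some family and statistic.*

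*Proof.* Let $X_2$ be the observation and $X_1=T(X_2)$. Bayes sufficiency makes an r.c.d. for $P^\pi$ an r.c.d. for $\pi$-a.e. $P^\theta$, hence for $P^{\pi'}$ whenever $\pi'\ll\pi$. By averaging priors, any finite set of mixtures has a common r.c.d. Therefore $v(c)=\sup_{Q\in M}E_Qc$ for decision-free costs, and a member of $M$ is determined by its first marginal.

Suppose first that $\Theta$, and hence $M$, is compact. Let $Z$ be a bounded continuous function of $X_2$. Let $\mathcal W$ be the linear span of a countable measure-determining set of bounded continuous functions of $X_1$. For $w\in\mathcal W$, apply Proposition 3.1 to an affine rescaling of $Z+w$. This gives a bounded Borel function $V^w$ of $X_1$ such that, for all $P\in M$,
$$V^w\ge E_P[Z\mid X_1]+w\quad P\text{-a.s.},\qquad E_PV^w\le\max_{Q\in M}E_Q[Z+w].$$
Let $g$ be the infimum of $V^w-w$ over the $w$ with rational coefficients. Then $g\ge E_P[Z\mid X_1]$ a.s. By continuity in the coefficients and Proposition A.3,
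$$E_Pg\le\inf_{w\in\mathcal W}\max_{Q\in M}\big(E_QZ+E_Qw-E_Pw\big)=\max_{Q\in M,\ Q_1=P_1}E_QZ=E_PZ .$$
So $g=E_P[Z\mid X_1]$ a.s. for every $P\in M$.

For σ-compact $\Theta$, take the lower limit of the functions $g$ obtained for the sets $\Theta_n$. It equals $E_{P^\theta}[Z\mid X_1]$ a.s. for every $\theta$. Do this for a countable measure-determining set of functions $Z_i$. By Proposition A.2(b), the map $\mu\mapsto(\int Z_i\,d\mu)_i$ has Borel range and Borel inverse. Applying the inverse to $(g_i)_i$, and using a fixed measure off the range, gives the kernel.

Conversely, take the family of Theorem 2.5 and $T=X_1$. Under every mixture the observation is a function of $T$, so $T$ is Bayes sufficient. A common kernel would give a version with value at most $\varepsilon$, which is impossible. □

Ramdas, Ruf, Larsson and Koolen [17] showed that nonnegative supermartingales for a composite hypothesis remain supermartingales under its pastings. The next result is a converse that needs no reference measure.

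COROLLARY 5.2. *Let $\Theta$ be σ-compact and let $\theta\mapsto P^\theta$ be weakly continuous on a countable product $\prod_{k\ge1}S_k$ of Polish spaces. Let $\tau$ be a stopping time such that each event $\{\tau\le k\}$ is an $F_\sigma$ subset of $\Omega_k$. Let $\alpha$ be the supremum of $Q\{\tau\le K\}$ over all $K$ and all $Q$ in the set $H$ of the $K$-stage family. Then $\alpha$ is the least initial value of a nonnegative Borel adapted process $Y$ that, under every $P^\theta$, is a supermartingale with $Y_k\ge1_{\{\tau\le k\}}$ a.s.*

*Proof.* Let $Y^{(K)}$ be the process that Theorem 2.4(a) gives for the cost $1_{\{\tau\le K\}}$. Then $Y^{(K)}_0\le\alpha$. The supermartingale property gives $Y^{(K)}_k\ge1_{\{\tau\le k\}}$ a.s. for $k\le K$. By Fatou's lemma, $Y_k=\liminf_KY_k^{(K)}$ has the required properties, and $Y_0\le\alpha$.

For any such process, both properties pass to mixtures and then, by Proposition 2.2(a), to pastings. Hence its initial value is at least $\alpha$. □

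**Appendix.** The first four propositions collect the published results used above. A function is *upper semianalytic* if all its strict upper level sets are analytic.

PROPOSITION A.1 ([2, Chap. 7]). *On Polish spaces, upper semianalytic functions are universally measurable, and the class is closed under countable infima and suprema. If $f(x,y)\ge0$ is upper semianalytic, then so are $(x,\mu)\mapsto\int f(x,y)\,\mu(dy)$ and the supremum of $f(x,\cdot)$ over the $x$-section of an analytic set. If $f$ is Borel, the integral is Borel.*

PROPOSITION A.2.

(a) ([12, 18.18]) *A Borel subset of a product of Polish spaces with compact sections has a Borel projection and a Borel selection.*

(b) ([12, 15.2, 21.6]) *An injective Borel map between Polish spaces has Borel range and Borel inverse. Analytic sets have the Baire property.*

(c) ([12, 4.18, 7.9, 7.10]) *Every nonempty compact metric space is a continuous image of $\{0,1\}^{\mathbb N}$. Every nonempty Polish space is a continuous image of $\mathbb N^{\mathbb N}$. A Polish space that is not σ-compact contains a closed copy of $\mathbb N^{\mathbb N}$.*

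(d) ([8]) *A continuous map from a nonempty closed subset of a metric space into a convex subset of a locally convex space extends continuously to the whole space, with values in that convex set.*

PROPOSITION A.3 ([10]). *Let $L(a,b)$ be real-valued and affine in each variable on a product of nonempty convex sets. If the second set is compact Hausdorff and $L$ is u.s.c. in $b$, then $\inf_a\max_bL=\max_b\inf_aL$.*

PROPOSITION A.4 ([19, Chap. 14 and its exercises]).

(a) *Let $\mathcal G_s\uparrow\mathcal G_\infty$ and $s_j\to\infty$, and let the random variables $Z_j$ be uniformly bounded. Then*
$$\liminf_jE[Z_j\mid\mathcal G_{s_j}]\ge E[\liminf_jZ_j\mid\mathcal G_\infty]\quad\text{a.s.}$$

(b) *An average of $r$ martingale differences, each bounded by $1$ in absolute value, exceeds $\varepsilon$ in absolute value with probability at most $2e^{-r\varepsilon^2/2}$.*

Part (a) is the one-sided form of Hunt's lemma. It follows by applying Lévy's upward theorem to $\inf_{i\ge n}Z_i$ and letting $n\to\infty$. Part (b) is the Azuma–Hoeffding inequality.

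PROPOSITION A.5. *For every system $\Gamma$ and cost $c$, the functions in (1) are upper semianalytic and l.s.c. in the decisions. If costs $c^m$ increase to $c$, then $\operatorname{val}(\Gamma,c^m)\uparrow\operatorname{val}(\Gamma,c)$. Every cost is an increasing limit of bounded costs that are uniformly Lipschitz in the decisions, and (1) preserves boundedness and the Lipschitz property.*

*Proof.* Give $U^k$ the sum metric. Each operation in (1) preserves bounds and Lipschitz constants. For a bounded Lipschitz cost, the infima may be restricted to countable dense sets, so Proposition A.1 applies at every stage.

For a general cost, put
$$c^m(u;x)=\min\Big\{m,\ \min_{u'}\big[c(u';x)+m\operatorname{dist}(u,u')\big]\Big\}.$$
These functions are Borel by Proposition A.2(a). They are bounded and Lipschitz in $u$, and they increase to $c$.

Increasing limits of nonnegative functions that are l.s.c. in the decisions commute with minimization over a compact space, with integration, and with suprema. Backward induction therefore proves the first assertion. The same induction, applied to any increasing sequence of costs, proves the second. □
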